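# Exact input restoration under homomorphic encryption: Rational controllers without re-encryption or a model of the process or exosystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every pre-given stabilizing linear controller with rational coefficients can be run, with quantized inputs but otherwise unchanged, under additively homomorphic encryption with a finite modulus and no re-encryption. The linear process may be unknown, and references and disturbances may come from an unknown linear exosystem. Only bounds on orders, signal sizes and one closed-loop gain are needed. As a preliminary result, we give a decoder that recovers each control input from one residue and past inputs, using exact arithmetic. The main result gives an explicit modulus and quantizer range for every rational zooming-in factor $\omega\in(0,1]$. For $\omega<1$, the applied input converges exponentially to that of the original loop. For a fixed loop, $\omega<1$, and exosystems of order $m$ and growth rate $\sigma$, the modulus has $2m\log_2(\sigma/\omega)+O(\log m)$ bits. The leading term is necessary for restoring a reference-dependent input at rate $\omega^t$ from one residue per step. For a known rational process, we also characterize when a controller with an integer state matrix can reproduce the response to the reference.

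## I. Introduction

A controller hosted by a third party sees every measurement and command in the loop. Homomorphic encryption (HE) removes this exposure by letting the controller work on ciphertexts [2], [3].

Additively homomorphic schemes compute modulo an integer $q$ and cannot round. A dynamic controller with a non-integer state matrix accumulates digits at every step, so its output soon ceases to be determined by its residue [4]. Remedies for this overflow include resetting the state [5], re-encrypting the control input [6], and time-varying approximation of the controller [7]. For a known single-input single-output process, Lee, Lee and Kim [8] convert a controller to one with an integer state matrix under a coprimeness condition.

Asymptotic convergence is harder, because the quantization step must shrink and the scaled signals then diverge. In [9], the actuator handles a constant reference by predicting the input from its previous value. In [10], this is extended to a known rational exosystem, with a controller designed for a known process.

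Feng, Ma, Kim and Xu [1] treat a pre-given controller. Their main theorem needs an exactly known, rational and observable process, and its proof uses a constant reference. A deadbeat observer is added to the controller, and the zooming-in factor must be small enough to clear all denominators. The sensors decrypt predictions sent by the controller, and the actuator runs copies of the process and controller dynamics.

This paper reaches the conclusions of that theorem without any of these requirements. We reduce the rational matrices of the controller directly modulo $q$. The actuator obtains the leading digits of the input from a linear program, its fractional digits from linear congruences, and the digits in between from the ciphertext. There are three results.

- **Theorem 1** restores the output of the quantized controller exactly, for any rational stabilizing controller and any rational zooming-in factor. Only bounds are needed on the process and on the exosystem.
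- **Theorem 2** shows that the growth of the modulus with the exosystem order is optimal up to a polynomial factor. This holds among schemes that restore each input at rate $\omega^t$ from one residue per step.
- **Theorem 3** gives a necessary and sufficient condition for the conversion problem of [8], for rational data and any number of inputs and outputs.

Several ingredients are borrowed. Encoding fractions by modular inverses appears in [11], for computations of bounded length. Unwrapping a residue around a prediction is used in [1], [9], [10], and with an adaptive predictor for stationary random signals in [12]. Prediction under an unknown difference equation goes back to Nemirovskii [13], and Lemma 1(a) is a worst-case form of the filter-fitting argument in [14]. Lemma 1(b) carries that argument over to denominators. Theorem 2 uses the volume argument of data-rate theory [15].

Section II states the problem. Section III contains the preliminary and main results and discusses overheads. Section IV gives examples, and Section V concludes.

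**Notation.** Let $\mathbb Z_q=\{0,\dots,q-1\}$ and $\lfloor a\rceil=\lfloor a+1/2\rfloor$. The quantizer $Q(a)$ is $\lfloor a\rceil$ clipped to $[-R_Q,R_Q]$, with $R_Q$ an integer. It is unsaturated if $|a|<R_Q+1/2$. The ring $\mathbb Z[1/D]$ consists of the fractions $a/D^j$ with $a\in\mathbb Z$ and $j\ge0$. If $\gcd(q,D)=1$, inverting $D$ modulo $q$ defines a ring homomorphism $[\cdot]_q:\mathbb Z[1/D]\to\mathbb Z_q$. These maps act entrywise.

Sequences vanish for $t<0$ and are identified with power series $z=\sum_t z(t)\zeta^t$. Thus $(\phi z)(t)=\sum_j\phi_jz(t-j)$ for $\phi=\sum_j\phi_j\zeta^j$. We write $\|z\|_\infty=\sup_t\|z(t)\|_\infty$ and $\|\phi\|_1=\sum_j|\phi_j|$. For a matrix of series, $\|T\|_1=\max_i\sum_j\|T_{ij}\|_1$, so that $\|Tz\|_\infty\le\|T\|_1\|z\|_\infty$. The spectral radius is $\rho(\cdot)$, and $\mu^*$ is the complex conjugate of $\mu$.

## II. Framework

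### A. Preliminaries of additively homomorphic encryption

As in [1], the cryptosystem has plaintext space $\mathbb Z_q$ and operations $\oplus$ and $\cdot$ on ciphertexts such that

1. $\mathbf{Dec}(\mathbf{Enc}(a))=a$;
2. $\mathbf{Dec}(\mathbf c_1\oplus\mathbf c_2)=\mathbf{Dec}(\mathbf c_1)+\mathbf{Dec}(\mathbf c_2)\bmod q$;
3. $\mathbf{Dec}(M\cdot\mathbf c)=M\,\mathbf{Dec}(\mathbf c)\bmod q$ for every integer matrix $M$.

Paillier's scheme [16] is an example. Only the actuator will hold the secret key.

### B. Problem formulation

The process is

$$x_p(t+1)=Ax_p(t)+Bu(t)+B_dd(t),\qquad y_p(t)=Cx_p(t)+C_dd(t),\tag{1}$$

with real matrices, $x_p\in\mathbb R^n$, $u\in\mathbb R^w$, $y_p\in\mathbb R^v$ and a disturbance $d$. The pre-given controller is

$$x(t+1)=Fx(t)+Gy_p(t)+Rr(t),\qquad u(t)=Hx(t)+Jy_p(t)+Sr(t),\tag{2}$$

with $x\in\mathbb R^{n_x}$ and a reference $r\in\mathbb R^{n_r}$. We call (1)–(2) the *original loop*.

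**Assumption 1.** The matrices in (2) and $x(0)$ are rational, and

$$\rho_c:=\rho(A_{\rm cl})<1,\qquad A_{\rm cl}:=\begin{bmatrix}A+BJC&BH\\GC&F\end{bmatrix}.$$

The quantization step is $l(t)=l(0)\omega^t$. Here $\omega\in(0,1]$ is any rational number, and $l(0)>0$ is any rational number for which $x(0)/l(0)$ is an integer vector.

**Assumption 2.** There are known $m\ge1$, $\sigma\ge1$ and $C_0>0$ such that $\|x_p(0)\|_\infty,\|x(0)\|_\infty\le C_0$ and $g:=(r,d)$ satisfies

$$g(t)=C_gA_g^tx_g+g_0(t),\qquad\|C_gA_g^tx_g\|_\infty\le C_0\sigma^t,\qquad\|g_0(t)\|_\infty\le C_0\omega^t.$$

The matrix $A_g\in\mathbb R^{m\times m}$ and the real quantities $C_g$, $x_g$, $g_0$ are unknown.

A constant reference has $m=\sigma=1$. Each added sinusoid of unknown frequency raises $m$ by two. When $\omega=1$, the term $g_0$ is an arbitrary signal bounded by $C_0$.

Put $\bar F=F/\omega$, $\bar G=G/\omega$ and $\bar R=R/\omega$. The *quantized loop* consists of (1) driven by $u_e(t)=l(t)\bar u(t)$, where $\bar x(0)=x(0)/l(0)$ and

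$$\begin{aligned}\hat y(t)&=\lfloor y_p(t)/l(t)\rceil,\qquad\hat r(t)=\lfloor r(t)/l(t)\rceil,\\ \bar x(t+1)&=\bar F\bar x(t)+\bar G\hat y(t)+\bar R\hat r(t),\\ \bar u(t)&=H\bar x(t)+J\hat y(t)+S\hat r(t).\end{aligned}\tag{3}$$

It differs from the original loop only in the rounding of $y_p$ and $r$.

**A brief review of restoration from the lower bits [1], [9]:** If $\bar F$ is an integer matrix, then (3) can be rescaled to run over the integers. The actuator selects the value with the received residue that is closest to the previous input. The analysis needs $\omega>\rho_c$, whereas integrality of $\bar F$ needs a small $\omega$. The observer in [1] was introduced to resolve this conflict. We will need neither condition.

**Control objectives:**

1. Run (3) on ciphertexts, with no message from the controller to the sensors or from the actuator to the controller.
2. Restore $u_e(t)$ exactly for all $t$, with a finite modulus and an unsaturated quantizer.
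3. For $\omega<1$, make the input and the process state converge to those of the original loop.

## III. Controller design

### A. A preliminary result

Let $\delta=\det(I-\zeta\bar F)$ and $W=H\operatorname{adj}(I-\zeta\bar F)$. From (3),

$$\delta\bar u=W\bar x(0)+\zeta W(\bar G\hat y+\bar R\hat r)+\delta(J\hat y+S\hat r).$$

Let $D$ be a common denominator of the entries of $\bar F,\bar G,\bar R,H,J,S$ and of the coefficients of $\delta$, $W$, $W[\bar G\ \bar R]$ and $\delta[J\ S]$. If $s$ clears the six matrices, then $D=s^{n_x+1}$ will do. All signals in (3) lie in $\mathbb Z[1/D]$, and

$$D\delta\ \text{ and }\ D\delta\bar u\ \text{ have integer coefficients.}\tag{4}$$

Fix an integer $L\ge0$ and a rational $K\ge1$. Let $\mathcal F$ be the set of real polynomials $\psi$ with $\psi_0=1$, $\deg\psi\le L$ and $\|\psi\|_1\le K$. For a scalar sequence $z$, we define two predictions of $z(t)$ from its past.

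For the first, choose any $\psi\in\mathcal F$ that minimizes $\max_{t-L\le\tau<t}|(\psi z)(\tau)|$, and set

$$P_t[z]=-\sum_{j\ge1}\psi_jz(t-j).\tag{5}$$

For the second, choose any polynomial $\theta$ with $\theta_0=1$ and $\deg\theta\le n_x$ such that $D\theta$ has integer coefficients and $D(\theta z)(\tau)\in\mathbb Z$ for $t-n_x\le\tau<t$. Set

$$\Pi_t[z]=-\sum_{j\ge1}\theta_jz(t-j).\tag{6}$$

For rational data, $\psi$ solves a linear program and $\theta$ solves a system of linear congruences. Both can be found in polynomial time, the latter by [17].

**Lemma 1.**

(a) If $\|\phi z\|_\infty\le E$ for some $\phi\in\mathcal F$, then $|z(t)-P_t[z]|\le2KE$ for all $t$.

(b) If $D\delta z$ is an integer sequence, then for all $t$ a polynomial $\theta$ as above exists, and $D^2(z(t)-\Pi_t[z])\in\mathbb Z$.

**Proof.** For polynomials $\phi,\psi$ with constant term 1, the identity $\phi(\psi z)=\psi(\phi z)$ reads

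$$(\psi z)(t)=\sum_{j\ge0}\psi_j(\phi z)(t-j)-\sum_{j\ge1}\phi_j(\psi z)(t-j).\tag{7}$$

(a) Since $\phi$ is feasible, the minimizer satisfies $|(\psi z)(t-j)|\le E$ for $1\le j\le L$. Each sum in (7) is therefore at most $KE$ in absolute value. The left side is $z(t)-P_t[z]$.

(b) The choice $\theta=\delta$ is feasible. For any feasible $\theta$, write (7) with $(\delta,\theta)$ in place of $(\phi,\psi)$ and multiply by $D^2$. Every term on the right is then a product of two integers. ∎

Neither $\psi$ nor $\theta$ has to be close to the true polynomial, so no excitation condition or learning phase is needed. The scheme has three parts.

*Sensors and reference provider.* Sensor $i$ uses its own past transmissions to compute

$$\hat y_i(t)=\lfloor P_t[\hat y_i]\rfloor+Q\big(y_{p,i}(t)/l(t)-\lfloor P_t[\hat y_i]\rfloor\big),\tag{8}$$

and sends $\mathbf y_i(t)=\mathbf{Enc}([\hat y_i(t)]_q)$. The reference provider forms $\mathbf r(t)$ in the same way.

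*Controller.* Starting from $\mathbf x(0)=\mathbf{Enc}([\bar x(0)]_q)$, it computes

$$\begin{aligned}\mathbf x(t+1)&=[\bar F]_q\cdot\mathbf x(t)\oplus[\bar G]_q\cdot\mathbf y(t)\oplus[\bar R]_q\cdot\mathbf r(t),\\ \mathbf u(t)&=[H]_q\cdot\mathbf x(t)\oplus[J]_q\cdot\mathbf y(t)\oplus[S]_q\cdot\mathbf r(t).\end{aligned}\tag{9}$$

*Actuator.* For each input $i$, it computes $P=P_t[\bar u_i^a]$ and $\Pi=\Pi_t[\bar u_i^a]$ from its past values $\bar u_i^a$. It finds the unique integer $N$ with

$$N\equiv D^2\big(\mathbf{Dec}(\mathbf u_i(t))-[\Pi]_q\big)\pmod q,\qquad-\tfrac q2\le N-D^2(P-\Pi)<\tfrac q2,\tag{10}$$

and sets

$$\bar u_i^a(t)=\Pi+N/D^2,\qquad u_i^a(t)=l(t)\bar u_i^a(t).\tag{11}$$

The input $u^a(t)$ is applied to the process.

**Proposition 1.** Suppose that, in the quantized loop, each component $z$ of $(\hat y,\hat r,\bar u)$ satisfies $\|\phi z\|_\infty\le E$ for some $\phi\in\mathcal F$. If

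$$q>4D^2KE,\qquad\gcd(q,D)=1,\qquad R_Q\ge2KE+1,\tag{12}$$

then under (8)–(11) the quantizer never saturates and $u^a(t)=u_e(t)$ for all $t$.

The proof is in the Appendix.

**Remark 1.** The only property of the process used in that proof is that $y_p(t)$ depends on inputs before time $t$ alone. Proposition 1 thus also covers a nonlinear process whose quantized loop has $y_p$, $r$ and $u_e$ converging at rate $O(\omega^t)$. In that case $\phi=1-\zeta/\omega$ gives a finite $E$.

### B. Main result

We now find $L$, $K$ and $E$ that serve all signals in Assumption 2. The characteristic polynomial of $A_g/\omega$ is a natural candidate for $\phi$, but its norm can be as large as $(1+\sigma/\omega)^m$. A suitable multiple of it does exponentially better. Define

$$\kappa=\frac\sigma\omega,\qquad\beta=\Big(1+\frac1m\Big)\kappa,\qquad K_m=\big\lceil\mathrm e^2\sqrt{mk+1}\,\kappa^m\big\rceil,$$

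where $k$ is the least positive integer with $\beta^k\ge m$.

**Lemma 2.** Let $z(t)=C_g(A_g/\omega)^tx_g$ satisfy $\|z(t)\|_\infty\le C_0\kappa^t$. Then there is a real polynomial $\phi_g$ with constant term 1 such that

$$\deg\phi_g\le mk,\qquad\|\phi_g\|_1\le K_m,\qquad\|\phi_gz\|_\infty\le(m+1)C_0K_m.$$

The proof is in the Appendix.

In the quantized loop, put $\bar\xi=(x_p/l,\bar x)$, $\bar g=g/l$ and $\eta=(\hat y-y_p/l,\ \hat r-r/l)$, where division by $l$ is pointwise in time. Then $\|\eta\|_\infty\le1/2$. By (1) and (3), $\bar\xi$ is the state of a time-invariant linear system with state matrix $A_{\rm cl}/\omega$, input $(\bar g,\eta)$ and output $(\hat y,\hat r,\bar u)$. Hence

$$(\hat y,\hat r,\bar u)=T\,(\bar g,\eta,\bar\xi(0)),\tag{13}$$

where $\bar\xi(0)$ is regarded as an impulse at $t=0$ and $\det(I-\zeta A_{\rm cl}/\omega)\,T$ is a polynomial matrix.

Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $A_{\rm cl}$ of modulus at least $\omega$, counted with multiplicity. Define

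$$\chi=\prod_{i=1}^\nu(1-\lambda_i\zeta/\omega),\qquad\gamma=\|\chi T\|_1.$$

The polynomial $\chi$ is real. The gain $\gamma$ is finite because $\chi T$ has no pole in the closed unit disc. If $\omega>\rho_c$, then $\nu=0$ and $\gamma$ is the peak-to-peak gain of (13).

**Theorem 1.** Let Assumptions 1 and 2 hold, with any rational $\omega\in(0,1]$. Set

$$L=mk+\nu,\qquad K=\Big(1+\frac1\omega\Big)^\nu K_m,\qquad E=\gamma K_m\max\Big\{\frac12,\frac{(m+2)C_0}{l(0)}\Big\},\tag{14}$$

where $\nu$ and $\gamma$ may be replaced by upper bounds. If $q$ and $R_Q$ satisfy (12), the scheme (8)–(11) has the following properties.

1. The quantizer never saturates, and $u^a(t)=u_e(t)$ for all $t\ge0$.
2. Let $u,x_p$ belong to the original loop, and let $x_p^a$ be the process state under $u^a$. For each $\lambda\ge\omega$ with $\lambda>\rho_c$, there is a constant $c$, depending only on $\lambda$ and the matrices in (1)–(2), such that
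$$\|u^a(t)-u(t)\|_\infty+\|x_p^a(t)-x_p(t)\|_\infty\le c\,l(0)\lambda^t.$$
In particular, both errors vanish exponentially if $\omega<1$.
3. If $\omega>\rho_c$, then $\|u^a(t)-u(t)\|_\infty\le\gamma\,l(t)/2$ for all $t\ge0$.

**Proof.** We first verify the hypothesis of Proposition 1 and then compare the two loops.

**Step 1.** Take $\phi_g$ from Lemma 2 and put $\phi=\chi\phi_g$. Since $|\lambda_i|<1$, we have $\|\chi\|_1\le(1+1/\omega)^\nu$, so $\phi\in\mathcal F$.

By Assumption 2, $l(0)\bar g$ is the sum of the sequence in Lemma 2 and a sequence bounded by $C_0$. Therefore

$$\|\phi_g\bar g\|_\infty\le\frac{(m+2)C_0K_m}{l(0)},\qquad\|\phi_g\eta\|_\infty\le\frac{K_m}2,\qquad\|\phi_g\bar\xi(0)\|_\infty\le\frac{C_0K_m}{l(0)}.$$

Multiplying (13) by $\phi$ gives

$$\phi\,(\hat y,\hat r,\bar u)=(\chi T)\,(\phi_g\bar g,\ \phi_g\eta,\ \phi_g\bar\xi(0)).$$

The right side has norm at most $E$. Proposition 1 now gives claim 1.

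**Step 2.** By claim 1, the process follows the quantized loop. The difference between the quantized and original loops is the zero-state response of a system with state matrix $A_{\rm cl}$ to the input $l(t)\eta(t)$. This input is bounded by $l(0)\lambda^t/2$, and $\sum_j\|A_{\rm cl}^j\|_\infty\lambda^{-j}<\infty$. This proves claim 2.

Finally, $(u^a-u)/l$ is a block of $T$ applied to $\eta$. If $\omega>\rho_c$, that block has norm at most $\gamma$, which proves claim 3. ∎

**Remark 2.** The process enters the design only through bounds on $\nu$ and $\gamma$. One design therefore serves any compact set of processes on which $\rho_c<\omega$, since $\gamma$ is continuous there.

For $\omega>\rho_c$, claim 3 gives $\|u^a(t)-u(t)\|_\infty\le\varepsilon\omega^t$ with $q=O(1/\varepsilon)$ as $\varepsilon\to0$. So the transient is reproduced as well as the limit. If some $S_{ij}\ne0$, then $u_i(0)$ ranges over an interval as $r_j(0)$ varies, and this order is necessary for restoring $u_i(0)$ from one residue.

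**Remark 3.** If the devices are given $\phi$ and $\delta$, they can use $\psi=\phi$ and $\theta=\delta$ without any optimization. Then $|z(t)-P_t[z]|\le E$, and $D(\bar u_i(t)-\Pi_t[\bar u_i])$ is an integer. With $D$ in place of $D^2$ in (10)–(11), the proof of Proposition 1 needs only $q>2DE$, $\gcd(q,D)=1$ and $R_Q\ge E+1$.

For constant $g$ with $\|g\|_\infty\le C_0$ and $\omega>\rho_c$, equation (13) shows that one may take

$$\phi=1-\zeta/\omega,\qquad E=\gamma(1+1/\omega)\max\{1/2,\ C_0/l(0)\}.$$

Thus the problem of [1] is solved with $O(n_x+1)$ arithmetic operations per input and step at the actuator, still without a process model.

Now fix the loop, $\omega<1$, $\sigma$ and $C_0/l(0)$, and let $m$ grow. Then $k=O(\log m)$, and (12) and (14) can be met with

$$q=O\big(m^2\log m\,(\sigma/\omega)^{2m}\big).\tag{15}$$

The exponential factor cannot be reduced.

**Theorem 2.** Fix a loop satisfying Assumption 1, its initial state, $l(0)$ and $d=0$. Suppose that the closed-loop transfer function from some $r_j$ to $u_i$ is not zero. Consider any scheme that delivers one symbol of $\mathbb Z_q$ per step and forms $u_i^a(t)$ from the symbols received up to time $t$, by a rule that does not depend on the reference.

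Suppose there is a constant $c$ such that $|u_i^a(t)-u_{e,i}(t)|\le c\omega^t$ for all $t$ and all references in Assumption 2. Then

$$q\ge(\sigma/\omega)^{2m}.$$

The same holds with $u_i$ in place of $u_{e,i}$.

**Proof.** Let $\chi_c=\det(I-\zeta A_{\rm cl})$, and write the transfer function as $b/\chi_c$, where $b\ne0$ has degree at most $n+n_x$. Set the other components of $r$ to zero. The rounding errors are at most $l(t)/2$, so in either case

$$(\chi_cu_i^a)(t)=(br_j)(t)+O(\omega^t),\qquad t\ge n+n_x,\tag{16}$$

uniformly in the reference.

Choose $0<\sigma_1<\sigma_2<\sigma$ such that $b(1/\mu)\ne0$ on $\mathcal I=[\sigma_1,\sigma_2]$. Put $c_0=(C_0/m)\min_{\mu\in\mathcal I}|b(1/\mu)|$ and

$$\Omega=\Big\{\Big(\sum_{s=1}^mc_s\mu_s^h\Big)_{h=0}^{2m-1}:\ |c_s|\le c_0,\ \mu_s\in\mathcal I\Big\}\subset\mathbb R^{2m}.$$

At distinct $\mu_s$ and nonzero $c_s$, the Jacobian of this parametrization is a confluent Vandermonde matrix with rescaled columns, and is nonsingular. So the compact set $\Omega$ has positive volume.

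Fix $t\ge n+n_x$ and a point of $\Omega$. The reference

$$r_j(\tau)=\sum_{s=1}^m\frac{c_s}{b(1/\mu_s)}\Big(\frac{\sigma_1}{\mu_s}\Big)^t\mu_s^\tau$$

satisfies Assumption 2, and $(br_j)(t+h)=\sigma_1^t\sum_sc_s\mu_s^h$ for $h\ge0$.

The vector $\big((\chi_cu_i^a)(t+h)\big)_{h=0}^{2m-1}$ takes at most $q^{t+2m}$ values. By (16), that many cubes of side $O(\omega^t)$ cover $\sigma_1^t\Omega$. Hence

$$\sigma_1^{2mt}\operatorname{vol}\Omega\le q^{t+2m}\,O(\omega^{2mt}).$$

Letting $t\to\infty$ gives $q\ge(\sigma_1/\omega)^{2m}$. Since $b$ has finitely many zeros, $\sigma_1$ can be taken arbitrarily close to $\sigma$. ∎

**Remark 4.** Theorem 2 does not restrict how the symbols are produced. It applies even with re-encryption, a known process, or no encryption at all. If the actuator pools the symbols of all $w$ inputs, the bound applies to $q^w$. We do not claim that (15) is optimal among such schemes when $w>1$.

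**Removing the congruence step for a known process:** If $\bar F$ is an integer matrix, then $D\bar x$ and $D^2\bar u$ are integer sequences, and the actuator may take $\Pi=0$. For a constant reference and $\omega>\rho_c$, it then needs only its previous input, as in [9]. The next result says exactly when a change of controller achieves this. Let $T_u$ and $T_y$ be the transfer matrices from $r$ to $u$ and $y_p$ in the original loop.

**Theorem 3.** Let Assumption 1 hold, let $A,B,C$ be rational, and let $\omega\in(\rho_c,1]$ be rational. The following are equivalent.

(a) There is a rational controller of the form (2), of some order, with state matrix $F'$ such that $F'/\omega$ is an integer matrix, the closed-loop spectral radius is below $\omega$, and the transfer matrix from $r$ to $u$ is $T_u$.

(b) $T_u=YT_y+Z$ for some matrices $Y,Z$ over $\mathbb Q[\zeta]$.

Condition (b) holds whenever the pair $(A_{\rm cl},[C\ \ 0])$ is observable.

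The proof is in the Appendix. Unlike Theorem 1, this conversion can change the responses to initial states and disturbances, and we give no bound on the new order.

**Discussion on communication and computation overheads:** Table I compares the two main theorems.

*Table I. Requirements and overheads*

| | Theorem 1 of [1] | Theorem 1 here |
|---|---|---|
| Process | known, rational, observable | real, with bounds on $\nu,\gamma$ |
| Exogenous signals | constant reference | Assumption 2 |
| Zooming-in factor | clears all denominators | any rational in $(0,1]$ |
| Encrypted state | $n+n_x+n_r$, plus past values | $n_x$ |
| Ciphertexts to the actuator per step | $n+n_x+w$ | $w$ |
| Ciphertexts to the sensors per step | $v$ | $0$ |
| Secret key at the sensors | yes | no |

The price of having no model is plaintext computation. Each channel solves a linear program of size $O(L)$ per step, and each actuator channel also solves $n_x$ congruences. This can cost more than evaluating (2) in the clear. Remark 3 and Theorem 3 reduce the cost when more is known.

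The arithmetic must be exact, on numbers with $O(t)$ digits at time $t$. Growing precision is also needed in [1], but here it can occur even for $\omega=1$. As in [1], messages are assumed to arrive without loss or delay.

## IV. Numerical examples

The figures below are direct evaluations of the formulas, not simulation results.

*One decoding step.* Let $\omega=1$ and $\bar u(t)=\bar u(t-1)/2+\hat y(t)$ with $|\hat y(t)|\le1$. Proposition 1 applies with $D=2$, $L=0$, $K=1$, $E=2$ and $q=33$. The inputs $1,0,1,1$ give $\bar u=1,\frac12,\frac54,\frac{13}8$.

At $t=3$, the actuator decrypts $[13/8]_{33}=14$. The polynomial $\theta=1+\zeta/2$ is feasible, although it corresponds to the wrong pole. It gives $\Pi=-5/8$, while $P=0$. Then (10) yields $N=9$, and (11) returns $-5/8+9/4=13/8$.

*The batch reactor of [1].* Here $n=n_x=4$, $w=1$ and $v=2$. The controller entries are multiples of $0.01$, and [1] reports $\rho_c=0.8655$. The design in [1] uses $\omega=10^{-4}$, its theorem leads to a 62-bit modulus, and its controller sends eleven ciphertexts per step.

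We take $\omega=7/8$, $x(0)=0$ and $l(0)=C_0$. The entries of $\bar F,\bar G,\bar R$ are multiples of $1/175$, so $D=100\cdot175^4$ is admissible. The controller sends one ciphertext per step. For $q$ coprime to $D$:

- For a constant reference, Remark 3 shows that $q\ge2^{39}\gamma$ and $R_Q\ge15\gamma/7+1$ suffice.
- For a constant plus two sinusoids of unknown frequencies, $m=5$, $\sigma=1$, $L=30$, $K=81$ and $E=567\gamma$. Theorem 1 shows that $q\ge2^{91}\gamma$ and $R_Q\ge91854\gamma+1$ suffice.

We have not evaluated $\gamma$ for this loop. It adds $\log_2\gamma$ bits in both cases.

## V. Conclusions

A stabilizing rational controller can run under additively homomorphic encryption without re-encryption, an observer or an integer state matrix. Given bounds on the loop and on a linear exosystem, past values and one residue per step determine each quantized input exactly. With one residue per input and restoration at rate $\omega^t$, the modulus has the optimal exponential dependence on the exosystem order. It remains open whether the polynomial factor in (15) can be removed, and how much can be saved by decoding several inputs jointly.

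## Appendix

**Proof of Proposition 1.** Suppose that the scheme has reproduced $\hat y$, $\hat r$ and $\bar u$ of the quantized loop before time $t$. This is vacuous for $t=0$. Then $y_p(t)$ is the same in both loops. By Lemma 1(a),

$$\big|y_{p,i}(t)/l(t)-\lfloor P_t[\hat y_i]\rfloor\big|<\tfrac12+2KE+1\le R_Q+\tfrac12.$$

So the quantizer is unsaturated. Rounding commutes with integer shifts, and hence (8) returns the value $\hat y_i(t)$ in (3). The same argument applies to $\hat r(t)$.

Since $[\cdot]_q$ is a ring homomorphism, (9) gives $\mathbf{Dec}(\mathbf u(t))=[\bar u(t)]_q$. By (4) and Lemma 1(b), $\Pi\in\mathbb Z[1/D]$ exists and $N':=D^2(\bar u_i(t)-\Pi)$ is an integer. It satisfies the congruence in (10). By Lemma 1(a),

$$|N'-D^2(P-\Pi)|=D^2|\bar u_i(t)-P|\le2D^2KE<q/2.$$

Thus $N=N'$ and $\bar u_i^a(t)=\bar u_i(t)$, which completes the induction. ∎

**Proof of Lemma 2.** The entries of $z$ are rational functions with numerators of degree below $m$ and a common denominator $p$ of degree at most $m$. Cancel the greatest common divisor of $p$ and all the numerators, and normalize $p(0)=1$. Each remaining zero of $p$ is a pole of some entry, and so has modulus at least $1/\kappa$. Hence

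$$p(\zeta)=\prod_{i=1}^m(1-\mu_i\zeta),\qquad|\mu_i|\le\kappa,$$

where some $\mu_i$ may be zero. Define

$$\phi_g(\zeta)=p(\zeta)\prod_{i=1}^m\sum_{j=0}^{k-1}\Big(\frac{\mu_i\zeta}{\beta^2}\Big)^j=\frac{p(\zeta)}{p(\zeta/\beta^2)}\prod_{i=1}^m\Big(1-\Big(\frac{\mu_i\zeta}{\beta^2}\Big)^k\Big).$$

This is a real polynomial of degree at most $mk$ with constant term 1. On $|\zeta|=1$, the last product has modulus at most $(1+\beta^{-k})^m\le\mathrm e$.

We claim that every polynomial $a$ of degree at most $m$ satisfies

$$\max_{|\zeta|=1}|\phi_ga/p|\le\mathrm e^2\kappa^m\max_{|\zeta|=1/\beta}|a/p|.\tag{17}$$

The argument is of Bernstein–Walsh type. The polynomial $\tilde p(\zeta)=\prod_i(\beta\zeta-\mu_i^*/\beta)$ has degree exactly $m$, and its zeros lie in $|\zeta|<1/\beta$. Comparing factor by factor,

$$|\tilde p(\zeta)|=|p(\zeta)|\ \text{ on }|\zeta|=1/\beta,\qquad|\tilde p(\zeta)|=\beta^m|p(\zeta/\beta^2)|\ \text{ on }|\zeta|=1.$$

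The function $a/\tilde p$ is holomorphic on $|\zeta|\ge1/\beta$, including at infinity. By the maximum principle,

$$\frac{|a(\zeta)|}{|p(\zeta/\beta^2)|}\le\beta^m\max_{|\zeta'|=1/\beta}\Big|\frac{a(\zeta')}{p(\zeta')}\Big|\qquad\text{for }|\zeta|=1.$$

Since $\beta^m\le\mathrm e\kappa^m$, this proves (17).

Taking $a=p$ gives $|\phi_g|\le\mathrm e^2\kappa^m$ on the unit circle. The Cauchy–Schwarz inequality and Parseval's identity then give $\|\phi_g\|_1\le K_m$.

Next take $a=pz_i$. On $|\zeta|=1/\beta$ we have $|z_i|\le C_0\sum_t(\kappa/\beta)^t=(m+1)C_0$. The product $\phi_gz_i$ is a polynomial, and its coefficients are bounded by its maximum on the unit circle. By (17), this maximum is at most $(m+1)C_0K_m$. ∎

Theorem 3 uses the following fact. Its single-input single-output case, for real data, is the main result of [8]. We give a short proof by the exponential interpolation used in strong stabilization [19].

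**Lemma 3.** Every stabilizable and detectable rational triple $(A,B,C)$ is stabilized by a rational controller with an integer state matrix.

**Proof.** By the Kalman decomposition over $\mathbb Q$, we may assume that the triple is minimal and of positive order. For a minimal triple, there are a matrix $J_0$ and vectors $b_0,c_0$ such that $(A+BJ_0C,\,Bb_0,\,c_0^TC)$ is minimal [18]. Minimality is an open condition, so they can be taken rational.

It therefore suffices to treat a scalar transfer function $b/a$, where $a,b\in\mathbb Q[\zeta]$ have no common zero, $a(0)=1$, $b(0)=0$ and $b\ne0$.

Put $\delta_1=1+h\zeta^2a$, where $h$ is a large positive integer that clears the denominators of $a$. Then $\delta_1a=a+h\zeta^2a^2$ is nonzero at all zeros of $b$ and positive at the real ones. Near these zeros, $\delta_1a$ has logarithms that are symmetric under conjugation. Let $f$ be the real polynomial interpolating these logarithms to the multiplicities of the zeros. Then $(\delta_1a-\mathrm e^f)/b$ is entire, with real Taylor coefficients.

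Approximate this function uniformly on the closed unit disc by $N_1\in\mathbb Q[\zeta]$. For a close enough approximation, $\delta_1a-bN_1$ has no zero in the disc, because $\mathrm e^f$ has none. The companion realization of $N_1/\delta_1$ has an integer state matrix. Its closed-loop matrix $A_1$ satisfies $\det(I-\zeta A_1)=\delta_1a-bN_1$, so $\rho(A_1)<1$. ∎

**Proof of Theorem 3.** Dividing all state equations by $\omega$ replaces $\zeta$ by $\zeta/\omega$ and preserves (b). So we may assume $\omega=1$. Let $\chi_c=\det(I-\zeta A_{\rm cl})$. It has no zero in the closed unit disc, and $\chi_cT_u$ and $\chi_cT_y$ are polynomial.

*(a) implies (b).* The new loop has the same $T_u$, and hence the same $T_y$. With $\delta'=\det(I-\zeta F')\in\mathbb Z[\zeta]$, Cramer's rule gives $\delta'T_u=Y_1T_y+Z_1$ for matrices $Y_1,Z_1$ over $\mathbb Q[\zeta]$.

Normalize $\gcd(\delta',\chi_c)$ to have constant term 1. By Gauss's lemma it has integer coefficients. If it were nonconstant, its leading coefficient would have modulus below 1, since all its zeros lie outside the closed unit disc. This is impossible, so $a_1\delta'+a_2\chi_c=1$ for some $a_1,a_2\in\mathbb Q[\zeta]$. Then

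$$T_u=a_1Y_1T_y+(a_1Z_1+a_2\chi_cT_u).$$

*(b) implies (a).* Consider the control law

$$u=Yy_p+Zr+u',\qquad y'=\chi_cy_p-(\chi_cT_y)r,\tag{18}$$

realized with shift registers for $y_p$ and $r$. For $r=0$ and $d=0$, the process and the register of $y_p$ form a rational system from $u'$ to $y'$.

This system is stabilizable, because state feedback cancels $Yy_p$, the pair $(A,B)$ is stabilizable, and the register is nilpotent. To see that it is detectable, take an eigenvector with eigenvalue $|\lambda|\ge1$ and $y'=0$. Along it, $y'=\chi_c(1/\lambda)y_p$, so $y_p=0$ and the register is zero. Then $Ax_p=\lambda x_p$ and $Cx_p=0$. Detectability of $(A,C)$ forces $x_p=0$, a contradiction.

Close the loop from $y'$ to $u'$ with a controller from Lemma 3. The resulting closed loop is stable. The complete controller has a block triangular state matrix with integer diagonal blocks, and rescaling the state of the last block clears the remaining denominators. The signals $u=T_ur$, $y_p=T_yr$, $y'=0$, $u'=0$ satisfy all the loop equations, so they are the zero-state response. This proves (a).

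Finally, suppose that $(A_{\rm cl},[C\ \ 0])$ is observable. Then, for $d=0$, the closed-loop state is a linear function, with rational coefficients, of the last $n+n_x$ values of $y_p$ and $r$. Substituting this into the output equation of (2) gives (b). ∎

## References

[1] S. Feng, Q. Ma, J. Kim, and S. Xu, "Asymptotic stabilization under homomorphic encryption: A re-encryption free method," arXiv:2504.09248, 2025.

[2] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," *IEEE Conference on Decision and Control*, 2015.

[3] N. Schlüter, P. Binfet, and M. Schulze Darup, "A brief survey on encrypted control: From the first to the second generation and beyond," *Annual Reviews in Control*, 2023.

[4] J. H. Cheon, K. Han, H. Kim, J. Kim, and H. Shim, "Need for controllers having integer coefficients in homomorphically encrypted dynamic system," *IEEE Conference on Decision and Control*, 2018.

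[5] C. Murguia, F. Farokhi, and I. Shames, "Secure and private implementation of dynamic controllers using semihomomorphic encryption," *IEEE Transactions on Automatic Control*, vol. 65, no. 9, 2020.

[6] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Transactions on Automatic Control*, vol. 68, no. 2, 2023.

[7] J. Kim, H. Shim, H. Sandberg, and K. H. Johansson, "Method for running dynamic systems over encrypted data for infinite time horizon without bootstrapping and re-encryption," *IEEE Conference on Decision and Control*, 2021.

[8] J. Lee, D. Lee, and J. Kim, "Stabilization by controllers having integer coefficients," arXiv:2505.00481, 2025.

[9] J. Kim, M. Schulze Darup, H. Sandberg, and K. H. Johansson, "Asymptotic stabilization over encrypted data with limited controller capacity and time-varying quantizer," *IEEE Conference on Decision and Control*, 2022.

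[10] S. Feng and J. Kim, "Asymptotic tracking control of dynamic reference over homomorphically encrypted data with finite modulus," arXiv:2409.18787, 2024.

[11] P.-A. Fouque, J. Stern, and G.-J. Wackers, "CryptoComputing with rationals," *Financial Cryptography*, 2002.

[12] A. Weiss, E. Huang, O. Ordentlich, and G. W. Wornell, "Blind modulo analog-to-digital conversion," arXiv:2108.08937, 2021.

[13] A. S. Nemirovskii, "On predictions under conditions of uncertainty," *Problems of Information Transmission*, vol. 17, no. 4, 1981.

[14] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," arXiv:0809.0814, 2008.

[15] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Transactions on Automatic Control*, vol. 49, no. 7, 2004.

[16] P. Paillier, "Public-key cryptosystems based on composite degree residuosity classes," *EUROCRYPT*, 1999.

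[17] R. Kannan and A. Bachem, "Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix," *SIAM Journal on Computing*, vol. 8, no. 4, 1979.

[18] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Transactions on Automatic Control*, vol. 15, no. 1, 1970.

[19] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.
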